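# Exactness of the Mixed-Integer Semidefinite Relaxation of Joint Admission Control and Beamforming: High-Probability Guarantees for Oversubscribed Rayleigh Networks with Load Below Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of serving $Q$ out of $M$ users with one minimum-power multicast beamformer on $n$ antennas. Ni and So showed that its mixed-integer semidefinite relaxation loses a factor of at most $8M$. In their simulations it lost almost nothing when few users were admitted. We prove that user selection can make the relaxation *exact*. Suppose that the channels are i.i.d. Rayleigh, $Q\le(2-\epsilon)n$, and $M\ge C(\epsilon)Q$. Then, except with probability exponentially small in $Q$, every optimal solution of the relaxation has rank one. We also determine the optimal power asymptotically as $Q$ and $M/Q$ grow. A surplus of users proportional to $Q$ is necessary: if $n\ge Q/2$ and $M\le(1+c)Q$, the relaxation is inexact with probability tending to one as $Q\to\infty$. Finally, if $n\ge2$, $M/n\to\infty$, and $Q/M\to\alpha\in(0,1)$, then the relative gap vanishes precisely when $\alpha\le0.2846\ldots$. The main proof is an exchange argument, which shows that a solution of higher rank has an admitted user who can be profitably replaced by a rejected one.**

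***Index Terms*—admission control, multicast beamforming, mixed-integer SDP, exact relaxation, Rayleigh fading.**

## I. Introduction

In multicast beamforming, a transmitter sends a common message to several users and seeks the least power that meets all their quality-of-service requirements [1]. The problem is NP-hard. The standard tool is semidefinite relaxation (SDR), whose worst-case loss is linear in the number of users [2]. When only $Q$ of the $M$ users must be served, one obtains the joint admission control and beamforming (JABF) problem. Xu, Hong, and Luo [3] relaxed both the selection variables and the beamformer and proved an $\mathcal O(Q(M-Q+1))$ approximation bound. Ni and So [4] kept the selection variables binary, gave a finitely convergent algorithm for the resulting mixed-integer SDR, and proved the bound $8M$.

The experiments in [4] suggest that much more is true. On Rayleigh channels, the observed ratios were almost one whenever at most half of the users were admitted. Known exactness results do not account for this. The multicast SDR is exact for at most three users (see [5, Fact 1]) and for far-field channels of a uniform linear array [6], but in general it is followed by a rounding step [7]. High-probability exactness is known for phase synchronization [8], [9], where a strong signal is planted in the data. It is also known for certain random quadratic programs with few constraints relative to the number of variables [10]. In JABF nothing is planted, and the number of constraints can be comparable to the dimension.

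We show that optimizing over the admitted set supplies the missing structure. If the load $Q/n$ is bounded away from two from below, then a large enough constant ratio $M/Q$ makes the mixed-integer SDR exact with high probability (Theorem 1). In this regime the factor $8M$ is replaced by $1$. To our knowledge, this is the first exactness theorem for a multicast SDR on Rayleigh channels with an unbounded number of served users. We also prove that, for $Q\le 2n$ and large $Q$, exactness fails when $M/Q$ is close to one (Theorem 2). For networks with far more users than antennas, we find the sharp admission threshold for a vanishing relative gap (Theorem 3).

Several of our tools are borrowed. Certifying rank one through a spectral gap is standard; see, e.g., [8]. Our estimates of the optimal value resemble those for large-average Gaussian submatrices [11], and we strengthen second moment bounds by concentration, as Frieze did [12]. Theorem 3 rests on the outage theorem of Abbe, Huang, and Telatar [13]. The new ingredient is to control every dual multiplier through the optimality of the admitted set.

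We write $[M]=\{1,\ldots,M\}$. The Euclidean and Frobenius norms are $\|\cdot\|$, the spectral norm is $\|\cdot\|_{\rm op}$, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. Logarithms are natural. We let $\Gamma_k$ denote a gamma variable of shape $k$ and unit scale, and we put $\varphi(y)=y-1-\log y$. Positive constants $C,c$ may change from line to line.

## II. System Model and Problem Formulation

Let the channels $h_1,\ldots,h_M\sim\mathcal{CN}(0,I_n)$ be independent, as in the experiments of [4]. The JABF problem and its mixed-integer SDR are

$$v^*_{\rm JABF}=\min_{w\in\mathbb C^n,\ \beta\in\{0,1\}^M}\Big\{\|w\|^2:\ |h_i^Hw|^2\ge\beta_i\ \ \forall i,\ \ \sum_i\beta_i\ge Q\Big\},\tag{JABF}$$

$$v^*_{\rm MISDR}=\min_{W\succeq0,\ \beta\in\{0,1\}^M}\Big\{\operatorname{tr}W:\ h_i^HWh_i\ge\beta_i\ \ \forall i,\ \ \sum_i\beta_i\ge Q\Big\}.\tag{MISDR}$$

Below, $S$ always denotes a $Q$-element subset of $[M]$. Define

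$$v(S)=\min\{\operatorname{tr}W:\ W\succeq0,\ h_l^HWh_l\ge1\text{ for }l\in S\},\tag{1}$$

and call $S$ *optimal* if $v(S)=v^*_{\rm MISDR}$. Let $H_S$ be the matrix with columns $h_l$, $l\in S$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. Summing the constraints in (1) gives

$$Q/v(S)\le\sigma_1^2.\tag{2}$$

Let $W_S$ be a solution of (1) of maximum rank. We choose it, and the objects derived from it, as semialgebraic functions of $H_S$. If $(W,\beta)$ solves (MISDR), then any $Q$ admitted users form an optimal set $S$, and $W$ solves (1). It therefore suffices to show that $W_S$ has rank one for every optimal $S$.

We shall use the Chernoff bounds

$$\Pr\{k\varphi(\Gamma_k/k)\ge s\}\le2e^{-s},\qquad \Pr\{\Gamma_k\ge s\}\le e^{-s}(es/k)^k\quad(s\ge k\text{ in the latter}).\tag{3}$$

We also use two Gaussian estimates [14]. A 1-Lipschitz function of i.i.d. $\mathcal{CN}(0,1)$ variables exceeds its mean by $t$ with probability at most $e^{-t^2}$. An $n\times m$ matrix $G$ of such variables satisfies

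$$\Pr\{\|G\|_{\rm op}\ge\sqrt n+\sqrt m+t\}\le e^{-t^2}.\tag{4}$$

## III. Exactness of the Mixed-Integer SDR

For $M>Q$, define $x$, $T$, and $y>1$ by

$$x=\log(M/Q),\qquad T=Qx/n,\qquad\varphi(y)=T.$$

There are at most $e^{Q(x+1)}$ sets $S$, so $T$ measures the freedom of selection per antenna.

**Theorem 1 (Exactness by Selection).** *For every $\epsilon\in(0,1)$ there are $C,c>0$ with the following property. If $Q\le(2-\epsilon)n$ and $M\ge CQ$, then with probability at least $1-Ce^{-cQ}$:*

(a) *Every optimal solution $(W,\beta)$ of* (MISDR) *has $\operatorname{rank}W=1$. In particular, $v^*_{\rm MISDR}=v^*_{\rm JABF}$.*

(b) *The common optimal value $v^*$ satisfies $|Q/(nv^*)-y|\le\epsilon(y-1)$.*

On this event, Gaussian randomization applied to an optimal solution of (MISDR) returns a globally optimal beamformer from a single sample. Part (b) interpolates between $Q/v^*\approx n+\sqrt{2nQx}$ for small $T$ and $1/v^*\approx x$ for large $T$.

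Section III-A gives a criterion for rank one. Section III-B verifies it for $T\le T_0$, where $T_0$ is any fixed constant. Section III-C verifies it for $T\ge T_0$, once $T_0=T_0(\epsilon)$ is large enough. By enlarging $C$, we may assume throughout that $Q$ and $x$ are sufficiently large in terms of $\epsilon$ and $T_0$.

### A. An Exchange Argument

Fix $S$ and write $W_S=VV^H$ with $V\in\mathbb C^{n\times n}$. For $l\in S$, put

$$b_l=\frac{V^Hh_l}{\|V^Hh_l\|},\qquad A_l=h_lb_l^H,\qquad\tau_S=\min_{c\in\mathbb R^S,\ \|c\|=1}\Big\|\sum_{l\in S}c_lA_l\Big\|.$$

We have $\langle A_l,V\rangle\ge1$. Moreover, $XX^H$ serves user $l$ whenever $\langle A_l,X\rangle\ge1$. If $n\ge Q$, then $\tau_S\ge\sigma_Q$.

Problem (1) satisfies Slater's condition. It therefore has optimal multipliers $\lambda_l\ge0$ with $\sum_l\lambda_l=v(S)$ and $\sum_l\lambda_lh_lh_l^HV=V$. Complementary slackness gives $\|V^Hh_l\|=1$ whenever $\lambda_l>0$, so

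$$V=\sum_l\lambda_lA_l.\tag{5}$$

The matrix $\sum_l\lambda_lh_lh_l^H$ acts as the identity on the range of $W_S$, and it is at most $(\max_l\lambda_l)H_SH_S^H$. Comparing second eigenvalues gives

$$\operatorname{rank}W_S\ge2\quad\Longrightarrow\quad\max_l\lambda_l\ge\sigma_2^{-2}.\tag{6}$$

Given deterministic numbers $0<K<L\le U$, call $S$ *regular* if

$$v(S)\le Q/L,\qquad\sigma_1^2\le U,\qquad\sigma_2^2\le K.$$

Split off the leading singular pair by writing $H_S=\sigma_1uz^H+H'$ and $V=ua^H+V_\perp$, where $a=V^Hu$. For regular $S$,

$$Q\le\|H_S^HV\|^2\le Uv(S)-(U-K)\|V_\perp\|^2.$$

Hence

$$v(S)\ge Q/U,\qquad\|V_\perp\|^2\le\zeta Q/L,\qquad\text{where }\zeta=\frac{U-L}{U-K}.\tag{7}$$

The next result shows that a user with a multiplier as large as in (6) should not have been admitted.

**Proposition 1 (Exchange Criterion).** *Let $\delta>0$ be deterministic, and set*

$$\theta=x-\log(16x),\qquad D=n-1-Q/2,\qquad\omega=Q/U-2\zeta Q/L-3\delta^2.$$

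*Suppose that $x\ge10$, $D\ge1$, $\omega>0$, and*

$$\sqrt{\theta\omega}+\delta\sqrt D>1.\tag{8}$$

*Then, with probability at least $1-e^{-Q}$, every optimal regular set $S$ with $\tau_S\ge\delta K$ has $\operatorname{rank}W_S=1$.*

*Proof.* Fix $S$ and condition on $H_S$. Suppose that $S$ is regular, $\tau_S\ge\delta K$, and $\operatorname{rank}W_S\ge2$. We bound the conditional probability that $S$ is optimal.

*Removing a user.* By (6), some $i\in S$ has $\lambda_i\ge1/K$. Let $Y$ be the normalized component of $A_i$ orthogonal to the real span of the other $A_l$. Then $\langle A_i,Y\rangle\ge\tau_S$, and (5) gives

$$\langle V,Y\rangle=\lambda_i\langle A_i,Y\rangle\ge\delta.$$

Choose $t\in[0,\langle V,Y\rangle]$ with $2t\langle V,Y\rangle-t^2=\delta^2$, and note that $t\le\delta$. The matrix $V'=V-tY$ satisfies

$$\|V'\|^2=v(S)-\delta^2,\qquad\langle A_l,V'\rangle\ge1\quad(l\in S\setminus\{i\}).$$

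By (7), $V'$ is within $\sqrt{\zeta Q/L}+\delta$ of a matrix of rank at most one. Therefore

$$\|V'\|_{\rm op}^2\ge v(S)-\delta^2-\big(\sqrt{\zeta Q/L}+\delta\big)^2\ge\omega.$$

Take unit vectors $p,q$ with $V'q=\|V'\|_{\rm op}\,p$.

*Adding a user.* The conditions $p^Hf=0$ and $\langle A_l,fq^H\rangle=0$, $l\in S$, are $Q+2$ real linear equations in $f\in\mathbb C^n$. Let $\mathcal F$ be a real $2D$-dimensional space of solutions. For $j\notin S$, multiply $h_j$ by a phase so that $h_j^Hp\ge0$. This does not change its constraint. Let $f_j$ be the real orthogonal projection of $h_j$ onto $\mathcal F$. The variables $|h_j^Hp|^2$ and $\|f_j\|^2$ are independent, with the laws of $\Gamma_1$ and $\Gamma_D$.

Suppose that some $j\notin S$ has $|h_j^Hp|^2\ge\theta$ and $\|f_j\|^2\ge D$. Put $V''=V'+sf_jq^H/\|f_j\|$. By (8), there is an $s\in(0,\delta)$ for which

$$\operatorname{Re}(h_j^HV''q)\ge\sqrt{\theta\omega}+s\sqrt D\ge1.$$

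Thus $V''V''^H$ serves $j$ and all of $S\setminus\{i\}$. Since $p^Hf_j=0$, its trace is $v(S)-\delta^2+s^2<v(S)$. Hence $S$ is not optimal.

Each $j\notin S$ has the required property independently, with probability at least $e^{-\theta}/4$. The probability that none has it is at most $\exp(-Me^{-\theta}/8)=e^{-2Qx}$. A union bound over $S$ completes the proof. ∎

### B. The Regime $T\le T_0$

In this subsection, constants may depend on $T_0$. The notation $o(\cdot)$ refers to deterministic bounds as $\min(Q,x)\to\infty$, uniformly in $T\le T_0$. Put $\rho=\sqrt T$. Then

$$\sqrt2\rho\le y-1\le C\rho,\qquad c\rho\le\varphi'(y)\le C\rho,\qquad\sqrt{Q/n}=\rho/\sqrt x.$$

In particular, $n\ge Q$. We first show that a set whose leading singular value is nearly extremal has no other unusual singular value.

**Lemma 1.** *With probability at least $1-e^{-Q}$, every $S$ has $\sigma_1^2/n\le y+o(\rho)$, and every $S$ with $\sigma_1^2/n\ge y-o(\rho)$ has $\sigma_k^2/n=1+o(\rho)$ for all $2\le k\le Q$.*

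*Proof.* Take a $1/x$-net of the set of orthonormal pairs $(z,z')$ in $\mathbb C^Q$, of size at most $(Cx)^{4Q}$. For each pair, $X=\|H_Sz\|^2/n$ and $X'=\|H_Sz'\|^2/n$ are independent copies of $\Gamma_n/n$. By (3), $\mathbb E\exp((1-1/x)n\varphi(X))\le2x$. Markov's inequality and a union bound show that, with probability at least $1-e^{-Q}$,

$$\varphi(X)+\varphi(X')\le T\Big(1+\frac{C\log x}{x}\Big)\tag{9}$$

for all $S$ and all pairs in the net.

In particular, $|X-1|\le C\rho$ on a $1/x$-net of the unit sphere, so $\|H_S^HH_S/n-I\|_{\rm op}\le C\rho$. Approximate the first and $k$-th right singular vectors by a pair in the net. For this pair, $X=\sigma_1^2/n+o(\rho)$ and $X'=\sigma_k^2/n+o(\rho)$.

Convexity gives $\varphi(X)\ge T+\varphi'(y)(X-y)$. Together with (9), this proves the first claim. If $X\ge y-o(\rho)$, it also gives $\varphi(X')=o(T)$, and hence $X'=1+o(\rho)$. ∎

**Lemma 2.** *With probability at least $1-2e^{-Q}$, we have $Q/v^*_{\rm JABF}\ge n(y-o(\rho))$.*

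*Proof.* Form $Q$ disjoint groups of $m=\lfloor M/Q\rfloor$ users. Define $r>0$ by $n\varphi(1+r)=Q\log m$, so that $1+r=y-o(\rho)$.

Consider the auxiliary law of a $Q$-tuple $h_i=g_i+\sqrt{r/Q}\,g_0$, where $g_0,\ldots,g_Q\sim\mathcal{CN}(0,I_n)$ are independent. For nonempty $J\subseteq[Q]$, put

$$r_J=r|J|/Q,\qquad X_J=\frac{\|\sum_{i\in J}h_i\|^2}{|J|(1+r_J)}.$$

Under the auxiliary law, $X_J$ is distributed as $\Gamma_n$. The density of $(h_i)_{i\in J}$ relative to the i.i.d. Rayleigh law is

$$\ell_J=(1+r_J)^{-n}e^{r_JX_J}.$$

Set $\ell_\emptyset=1$. Let $\mathcal E$ be the event that $|X_J-n|\le2\sqrt{nQ}$ for every nonempty $J$. By (3), its auxiliary probability is at least $1-2^{Q+1}e^{-(2-o(1))Q}\ge1/2$. On $\mathcal E$, convexity of $\varphi$ gives

$$\log\ell_J\le n\varphi(1+r_J)+2r\sqrt{nQ}\le|J|\log m+CQ\sqrt x.\tag{10}$$

Return to the Rayleigh law. Let $Z$ be the average of $\ell_{[Q]}1_{\mathcal E}$ over the $m^Q$ tuples containing one user from each group. Then $\mathbb EZ\ge1/2$. The fraction of pairs of tuples that agree exactly on $J$ is at most $m^{-|J|}$. Integrating out the unshared users of one tuple and applying (10), we get

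$$\mathbb EZ^2\le\sum_Jm^{-|J|}\,\mathbb E[\ell_{[Q]}1_{\mathcal E}\,\ell_J]\le2^Qe^{CQ\sqrt x}.$$

Thus $\Pr\{Z>0\}\ge e^{-CQ\sqrt x}$.

If $Z>0$, the 1-Lipschitz function $F=\max_S\|H_S\mathbf 1\|/\sqrt Q$ satisfies $F^2\ge(1+r)(n-2\sqrt{nQ})$. Apply Gaussian concentration first to the upper tail of $F$ and then to its lower tail. With probability at least $1-e^{-Q}$,

$$F\ge\sqrt{(1+r)(n-2\sqrt{nQ})}-C\sqrt Q\,x^{1/4},$$

and so $F^2\ge n(y-o(\rho))$.

Let $S$ attain $F$, and put $G=H_S^HH_S$. By Lemma 1, the top eigenvalue of $G/n$ is $y+o(\rho)$ and the others are $1+o(\rho)$. The unit vector $\mathbf 1/\sqrt Q$ must therefore have squared overlap $1-o(1)$ with the top eigenvector. Consequently,

$$\mathbf 1^HG^{-1}\mathbf 1=\frac Qn\Big(\frac1y+o(\rho)\Big).$$

This is the power of $w=H_SG^{-1}\mathbf 1$, which serves every user in $S$. ∎

*Proof of Theorem 1 for $T\le T_0$.* By (2) and Lemmas 1 and 2, every optimal $S$ is regular with

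$$L=n(y-o(\rho)),\qquad U=n(y+o(\rho)),\qquad K=n(1+o(\rho)),$$

and has $\tau_S\ge\sigma_Q\ge\sqrt n(1-o(\rho))$. We may thus take $\delta=(1-o(\rho))/\sqrt n$ in Proposition 1. Here $\zeta=o(1)$, $\omega=(1-o(1))Q/(ny)$, and $D=n(1-o(\rho))$. The left side of (8) is

$$1+\rho\big(y^{-1/2}-o(1)\big)>1.$$

This proves (a). Part (b) follows from $L\le Q/v^*\le U$. ∎

### C. The Regime $T\ge T_0$

Here constants depend only on $\epsilon$, and $T_0$ is chosen large relative to them. Put

$$\nu=\frac{\log T}{T},\qquad\eta=\frac{\epsilon}{20},$$

$$L=Qx+(1-2\eta)n\log T,\qquad U=Qx+4n\log T,\qquad K=8n\log T.$$

Since $Qx=nT$, each of $\zeta$, $K/L$, and $U/L-1$ is at most $C\nu$.

**Lemma 3.** *With probability at least $1-e^{-cQ}$, we have $v^*_{\rm JABF}\le Q/L$.*

*Proof.* Put $\Delta=(n/Q)\log T=x\nu$ and $\gamma=L/Q=x+(1-2\eta)\Delta$. Form $Q'=\lceil(1+\eta)Q\rceil$ disjoint groups of $m\ge e^{x-1}$ users each. For a unit vector $w$, let $N_g(w)$ count the users in group $g$ with $|h_i^Hw|^2\ge\gamma$. Integrating against the uniform probability measure on the sphere, set

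$$Z=\int\prod_{g=1}^{Q'}\frac{N_g(w)}{me^{-\gamma}}\,dw.$$

Then $\mathbb EZ=1$.

For independent uniform $w,w'$, the variable $s=1-|w^Hw'|^2$ satisfies $\Pr\{s\le t\}=t^{n-1}$. Gaussian hypercontractivity [15] states that two $r$-correlated standard Gaussian vectors, $0\le r\le1$, both lie in a set of measure $p$ with probability at most $p^{2/(1+r)}$. Hence a given user has gain at least $\gamma$ in both directions with probability at most $e^{-\gamma(1+s/4)}$. It follows that

$$\mathbb EZ^2\le\mathbb E_s\big(1+e^{\gamma-x+1-\gamma s/4}\big)^{Q'}.$$

Split the expectation at $s=8\nu$, and use $\Delta\ge\frac12\log T$:

$$\mathbb EZ^2\le\exp(eQ'/\sqrt T)+(8\nu)^{n-1}C^nT^{(1-\eta)n}\le2\exp(eQ'/\sqrt T).$$

Let $N^*$ be the maximum over $w$ of the number of groups with $N_g(w)\ge1$. We have shown that $\Pr\{N^*=Q'\}\ge\frac12\exp(-eQ'/\sqrt T)$. Changing one group changes $N^*$ by at most one, so each tail of $N^*-\mathbb EN^*$ at $t$ is at most $e^{-2t^2/Q'}$. The upper tail forces $\mathbb EN^*\ge Q'-\eta Q/2$. The lower tail then gives $\Pr\{N^*<Q\}\le e^{-cQ}$. ∎

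The matrix $H_S$ may now have more columns than rows. We can still bound $\tau_S$ from below, because each user imposes only one real constraint on $2n$ real variables.

**Lemma 4.** *With probability at least $1-3e^{-n}$, every $S$ with $v(S)\le Q/L$ is regular and satisfies $\tau_S\ge\frac12\sqrt{n/T}$.*

*Proof.* *Step 1: Singular values.* Let $p=\min(n,Q)$ and $q=\max(n,Q)$. The ordered nonzero squared singular values of $H_S$ have density [16]

$$\prod_{j=1}^p\frac{\mu_j^{q-p}e^{-\mu_j}}{(q-j)!\,(j-1)!}\ \prod_{j<k}(\mu_j-\mu_k)^2,$$

and the singular vectors are Haar distributed, independently of them. Bound each factor $(\mu_1-\mu_k)^2$ by $\mu_1^2$. For any event $\mathcal B$ concerning $(u,z,H')$, this gives

$$\Pr\{\sigma_1^2\ge s,\ \mathcal B\}\le{\Pr}'(\mathcal B)\int_s^\infty\frac{\mu^{n+Q-2}e^{-\mu}}{(n-1)!\,(Q-1)!}\,d\mu.$$

Under $\Pr'$, the vectors $u,z$ are independent and uniform, and $H'$ is a standard complex Gaussian map from $z^\perp$ to $u^\perp$. Using (3) and summing over $S$, we obtain, for $s\in[L,U]$,

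$$\Pr\{\exists S:\ \sigma_1^2\ge s,\ \mathcal B\}\le C^ne^{Qx-s}\,T^{n+Q}\,{\Pr}'(\mathcal B).\tag{11}$$

Taking $s=U$ shows that all $S$ have $\sigma_1^2\le U$, except with probability $e^{-n}$. By (4), $\Pr'\{\|H'\|_{\rm op}^2>K\}\le T^{-4n}$. Taking $s=L$ thus shows that $\sigma_1^2\ge L$ implies $\sigma_2^2\le K$, except with probability $e^{-n}$. By (2), every $S$ with $v(S)\le Q/L$ is then regular.

*Step 2: The vector $z$ is flat.* For regular $S$, write

$$H_S^HV=\sigma_1za^H+R,\qquad R=H'^HV_\perp.\tag{12}$$

By (7), $\|R\|^2\le K\zeta Q/L\le C\nu^2Q$. Also, $\sigma_1\|a\|\le\sqrt{UQ/L}\le\sqrt Q(1+C\nu)$. Every row of (12) has norm at least one. Writing $R_l$ for the $l$-th row of $R$, we get $\sqrt Q|z_l|\ge1-C\nu-\|R_l\|$. Therefore

$$\sum_l\Big||z_l|^2-\frac1Q\Big|=2\sum_l\Big(\frac1Q-|z_l|^2\Big)_+\le C\nu.\tag{13}$$

Under $\Pr'$, the vector $(|z_l|^2)_l$ is uniform on the simplex. Comparing the volume of the simplex with that of an $\ell_1$ ball shows that (13) has probability at most $(C\nu)^{Q-1}$.

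*Step 3: Restricted invertibility.* For $I\subseteq S$ with $|I|\le\epsilon n/2$, define

$$\mathcal L_I=\{c\in\mathbb C^S:\ c_l\in\mathbb Rz_l\text{ for }l\notin I\}.$$

Its projection $\mathcal L_I'$ onto $z^\perp$ has real dimension at most $(2-\epsilon/2)n$.

Suppose that $\|H'\|_{\rm op}^2\le K$ and that some unit $c\in\mathcal L_I'$ has $\|H'c\|<\sqrt{n/T}$. Then any $\sqrt{n/(TK)}$-net of the unit sphere of $\mathcal L_I'$ contains a vector $c'$ with $\|H'c'\|^2\le4n/T$. For a fixed $c'$, this has conditional probability $\Pr\{\Gamma_{n-1}\le4n/T\}\le(C/T)^{n-1}$, given $u,z$. The union over $I$ and the nets has conditional probability at most

$$2^Q(CT\log T)^{(1-\epsilon/4)n}(C/T)^{n-1}\le T^{-\epsilon n/5}.$$

Let $\mathcal B$ be the intersection of this union with (13). For $s=L$, the right side of (11) is at most

$$C^nT^{Q+2\eta n}(C\nu)^{Q-1}T^{-\epsilon n/5}\le T^{3\eta n-\epsilon n/5}\le e^{-n}.$$

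Put $\widetilde H=\sqrt n\,uz^H+H'$. Outside this exceptional event, every regular $S$ satisfies

$$\|\widetilde Hc\|\ge\sqrt{n/T}\,\|c\|\qquad\text{for all }c\in\mathcal L_I,\ |I|\le\epsilon n/2.\tag{14}$$

*Step 4: The bound on $\tau_S$.* Let $I=\{l:\|R_l\|>C_0\nu\}$. Since $\|R\|^2\le C\nu^2Q$, a large constant $C_0$ ensures $|I|\le\epsilon n/2$. Put $\hat a=a/\|a\|$. Normalizing the rows of (12) gives

$$\Big\|b_l^H-\frac{z_l}{|z_l|}\hat a^H\Big\|\le2C_0\nu\qquad(l\notin I).$$

For a real unit vector $c$, let $X$ have rows $c_lb_l^H$, so that $\sum_lc_lA_l=H_SX$ and $\|X\|=1$. Form $X'$ by replacing row $l\notin I$ with $c_l(z_l/|z_l|)\hat a^H$. Then $\|X-X'\|\le2C_0\nu$. In an orthonormal basis beginning with $\hat a$, every column of $X'$ lies in $\mathcal L_I$. Since $\sigma_1^2\ge n$ and $\|\widetilde H\|_{\rm op}^2\le K$, (14) yields

$$\|H_SX\|\ge\|\widetilde HX\|\ge\sqrt{n/T}\,(1-2C_0\nu)-2C_0\nu\sqrt K\ge\tfrac12\sqrt{n/T}.\qquad∎$$

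*Proof of Theorem 1 for $T\ge T_0$.* By Lemmas 3 and 4, every optimal $S$ is regular and has $\tau_S\ge\frac12\sqrt{n/T}$.

If $T>Q^2$, then $\sigma_2^2\max_l\lambda_l\le Kv(S)\le K/x=8Q\nu<1$. In this case (6) proves (a).

Suppose that $T\le Q^2$. Since $x\ge T/2$, we have $\log(16x)/x\le C\nu$. Hence there is a constant $C_1$ with

$$\theta(Q/U-2\zeta Q/L)\ge1-C_1\nu.$$

Take $\delta=C_2\nu/\sqrt n$, where $C_2=2(C_1+2)/\sqrt\epsilon$. For large $T_0$, we have $\delta K\le\frac12\sqrt{n/T}$. For large $Q$, we have $D\ge\epsilon n/4$ and

$$3\theta\delta^2\le3C_2^2\,\nu\,\frac{\log T}{Q}\le\nu.$$

The left side of (8) is therefore at least $1-(C_1+1)\nu+(C_1+2)\nu>1$, and Proposition 1 proves (a).

Finally, $L\le Q/v^*\le U$ and $y=T+\mathcal O(\log T)$. These give (b) when $T_0$ is large. ∎

## IV. Limits of Exactness

### A. A Proportional Surplus of Users Is Necessary

Theorem 1 uses a number of candidates linear in $Q$. We now show that the surplus $M-Q$ must indeed be of order $Q$.

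**Theorem 2 (Inexactness with Little Selection).** *There is an absolute constant $c>0$ such that, if $Q\to\infty$, $n\ge Q/2$, and $Q\le M\le(1+c)Q$, then $\Pr\{v^*_{\rm MISDR}<v^*_{\rm JABF}\}\to1$.*

*Proof.* Put $r=\sqrt n+\sqrt Q$. All estimates below hold with probability tending to one.

First, let $H=[h_1,\ldots,h_M]$. Aligning phases on the admitted users shows that

$$Q/v^*_{\rm JABF}\le\max\{\|Hz\|^2:\ \|z\|=1,\ \|z\|_\infty\le Q^{-1/2}\}.$$

Let $E$ be the span of the first $k=\lfloor\kappa Q\rfloor$ right singular vectors of $H$. It is a uniformly random subspace. The mean $\ell_1$ norm of a uniform unit vector in $\mathbb C^M$ is $(\sqrt\pi/2+o(1))\sqrt M$. By the Dvoretzky–Milman theorem [14], for a small absolute constant $\kappa$, every unit $e\in E$ has $\|e\|_1\le0.9\sqrt M$.

Each $z$ above thus has squared projection at most $0.81M/Q\le0.9$ onto $E$. Hence

$$Q/v^*_{\rm JABF}\le0.9\,\sigma_1(H)^2+0.1\,\sigma_{k+1}(H)^2.$$

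By (4), $\sigma_1(H)\le\sqrt n+\sqrt M+o(\sqrt Q)$. Deleting $k$ columns and using interlacing gives $\sigma_{k+1}(H)\le\sqrt n+\sqrt{M-k}+o(\sqrt Q)$. If $c$ is small relative to $\kappa$, then for an absolute $c'>0$,

$$Q/v^*_{\rm JABF}\le r^2-c'r\sqrt Q.\tag{15}$$

Next, take $S=[Q]$ and $m=\lceil\log^2Q\rceil$. Passing to subsequences, we may assume that $Q/n$ converges. The Marchenko–Pastur law, or its semicircle limit when $Q/n\to0$ [17], gives $\sigma_m(H_S)=r-o(\sqrt Q)$. Let $P$ project onto the first $m$ right singular vectors of $H_S$. Its diagonal entries are beta distributed and $m/\log Q\to\infty$, so $P_{ii}=(1+o(1))m/Q$ uniformly in $i$.

If $n/Q$ is bounded, scale the projector onto the first $m$ left singular vectors by $(1+o(1))Q/(m\sigma_m^2)$. The result is feasible in (1), so $Q/v(S)\ge r^2-o(r\sqrt Q)$.

If $n/Q\to\infty$, put $G=H_S^HH_S$, $\Lambda=\operatorname{diag}(P_{ii}^{-1/2})$, and $Z=\Lambda P\Lambda$. Then $Z$ has unit diagonal, and

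$$\operatorname{tr}((I-P)Z)=\big\|(I-P)(\Lambda-\sqrt{Q/m}\,I)P\big\|^2=o(Q).$$

The matrix $H_SG^{-1}ZG^{-1}H_S^H$ is feasible in (1). All singular values of $H_S$ are $\sqrt n+\mathcal O(\sqrt Q)$, so its trace is

$$\operatorname{tr}(G^{-1}Z)\le Q\sigma_m^{-2}+o(Q)(\sigma_Q^{-2}-\sigma_m^{-2})=Q\sigma_m^{-2}\big(1+o(\sqrt{Q/n})\big).$$

Again $Q/v(S)\ge r^2-o(r\sqrt Q)$. Comparison with (15) proves the theorem. ∎

### B. The Admission Threshold in Dense Networks

When the admitted users far outnumber the antennas, Theorem 1 does not apply. We can nevertheless determine when the relative gap vanishes. Let $t_*=1.2564\ldots$ be the positive root of $e^t=1+2t$, and put $\alpha_*=e^{-t_*}=0.2846\ldots$.

**Theorem 3 (Sharp Threshold for a Vanishing Gap).** *Suppose that $n\ge2$, $M/n\to\infty$, and $Q/M\to\alpha\in(0,1)$. If $\alpha\le\alpha_*$, then $v^*_{\rm JABF}/v^*_{\rm MISDR}\to1$ in probability. If $\alpha>\alpha_*$, then there is a $c(\alpha)>0$ such that this ratio exceeds $1+c(\alpha)$ with probability tending to one.*

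*Proof.* Let $\psi$ be a fixed Lipschitz function, and let $\varepsilon_i$ be independent random signs. Symmetrization and contraction [18] give

$$\mathbb E\sup_{W\succeq0,\ \operatorname{tr}W=1}\Big|\frac1M\sum_i\psi(h_i^HWh_i)-\mathbb E\psi(h_1^HWh_1)\Big|\le\frac{C_\psi}{M}\,\mathbb E\Big\|\sum_i\varepsilon_ih_ih_i^H\Big\|_{\rm op}=\mathcal O(\sqrt{n/M}).$$

Approximating an indicator by a ramp, we see that for fixed $t'>t>0$, uniformly over such $W$,

$$\frac1M\#\{i:h_i^HWh_i\ge t'\}\le\Pr\{h_1^HWh_1\ge t\}+o(1)\tag{16}$$

in probability. For rank-one $W$, the probability on the right is $e^{-t}$. A fixed beam direction gives the matching lower bound. Thus $1/v^*_{\rm JABF}\to\log(1/\alpha)$.

Put $p_k(t)=\Pr\{\Gamma_k\ge kt\}$. If $\alpha>\alpha_*$, then $t=\log(1/\alpha)$ satisfies $p_2(t)=e^{-2t}(1+2t)>\alpha$. Hence $W=\operatorname{diag}(\frac12,\frac12,0,\ldots,0)$ gives $Q$ users a gain that exceeds $t$ by a fixed amount. This proves the second claim.

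The theorem of Abbe, Huang, and Telatar [13] states that

$$\max_{W\succeq0,\ \operatorname{tr}W=1}\Pr\{h_1^HWh_1\ge t\}=\max_{k\le n}p_k(t).$$

By (16), the first claim follows once we show that $p_k(t)\le e^{-t}$ for all $k$ and all $t\ge t_*$. The function

$$e^tp_k(t)=\sum_{j<k}\frac{(kt)^j}{j!}e^{-(k-1)t}$$

is nonincreasing for $t\ge1$. This settles $k\le2$. For $k\ge3$, it suffices to consider $t=5/4<t_*$, where $e^tp_3(t)<0.97$. With $s=(k+1)t$, integration by parts gives

$$p_k(t)-p_{k+1}(t)=\frac{s^{k-1}e^{-s}}{(k-1)!}\Big[\int_0^te^r(1-r/s)^{k-1}dr-t\Big(1+\frac1k\Big)\Big].$$

The mean of $\log(1-r/s)$ over $r\in[0,t]$ is at least $-1/(2k)$. By Jensen's inequality, the integral is at least $t\exp(\frac18+\frac1{2k})$, which is at least $t(1+1/k)$ for $k\ge3$. Thus $p_k(5/4)\le p_3(5/4)<e^{-5/4}$ for every $k\ge3$. ∎

Theorem 3 shows that the near-unit ratios reported in [4] at $Q=M/2$ do not persist as the number of users per antenna grows. Theorem 1 identifies a mechanism for exactness at small admission ratios, although its constants are too large to cover the small instances simulated there. None of our results gives a polynomial-time algorithm for (MISDR). It remains open whether a small constant admission ratio forces rank one when $Q\ge2n$, where the free direction used to add a user in Proposition 1 need not exist.
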